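# Capacity of Deep Sigmoidal Networks at Weak Noise: Initialization beyond Dynamic Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network of noisy neurons is a cascade of information channels, and dynamic isometry has been proposed as the initialization that makes this cascade optimal. We study the optimum over all weights. The activation is an analytic sigmoid such as tanh, every pre-activation receives weak Gaussian noise, and every layer obeys a mean-square constraint that fixes the signal-to-noise ratio (SNR). We prove that the largest mutual information per neuron at depth $L$ is
$$\tfrac12\log \mathrm{SNR}-\left(\tfrac12+o(1)\right)\log\min\{L,\log^2\mathrm{SNR}\}$$
as $L$ and SNR grow. The upper bound holds for all widths, inputs and weights. The lower bound holds for inputs in the unit cube with entropy per coordinate bounded below, for width $N$ large in terms of the SNR, and for $L\le\exp(N^{1/3})$. It is attained by a structured, data-independent initialization, with weights as large as $O(\sqrt{\mathrm{SNR}})$. In this range depth never costs more than about $\log\log\mathrm{SNR}$ nats per neuron. By contrast, tanh networks at dynamic isometry lose at least $\log L-O(1)$ nats per neuron, until only $O(1)$ remain.

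## I. INTRODUCTION

### A. Deep networks are cascades of noisy channels

A network turns an input $\mathbf X$ into a representation $\mathbf X^{(L)}$. The information that this representation holds about a learning target is at most $\mathcal I(\mathbf X;\mathbf X^{(L)})$, which makes the latter a natural objective [1]. The objective is finite once the neurons are noisy. Each layer is then a Gaussian channel with capacity about $\frac12\log\mathrm{SNR}$ per neuron.

### B. What an optimal channel has to overcome

Two effects grow with depth. Noise accumulates, and a sigmoid, which is linear on no interval, distorts the signal at every layer. Weakening the signal reduces the distortion but lowers the SNR. Extra neurons could correct both effects, but they are noisy too, and each of them gives up its share of the capacity.

### C. Previous studies on information in deep networks

Most work concerns random weights. Mean-field theory identifies depth scales for signal propagation [2] and conditions for dynamic isometry [3]. Tanner and Ughi [4] and Weng, Cheng, Zhang, Sun and Tian [5] study a Gaussian lower bound on mutual information. The latter argue that, within a two-parameter ensemble, information is maximized at dynamic isometry. Exact large-width formulas are known for Gaussian weights [6,7], and recovery errors are known for random ReLU networks with a noisy output [8].

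Less is known about arbitrary weights. Foggo and Yu [9] maximize mutual information for linear and ReLU networks with noise in the last layer only, where depth costs nothing. Strong data processing inequalities [10,11] allow noise in every layer, but they give no loss per neuron when the width grows at fixed depth. Indeed, relays that may decode arbitrarily lose no rate in that limit [12]. On the constructive side, unreliable components can store information at a positive rate [13], and noisy neurons can compute reliably with polylogarithmic overhead [14]. These constructions do not determine how closely a network can approach the capacity of its analog neurons.

### D. Open questions on neural networks as optimal channels

The proposal of Ref. [5] leaves three questions.

**(I)** How much information can a deep sigmoidal network transmit under any weights, trained or not?

**(II)** Can a data-independent initialization reach this limit?

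**(III)** Does dynamic isometry reach it?

### E. Our framework and contribution

We answer these questions for analytic sigmoids at weak noise under a power constraint. Sec. II states the results, and Sec. III answers (III) negatively for tanh. Sec. IV proves an upper bound for all weights. Sec. V matches its second-order term, for bounded inputs and sufficiently wide networks, by an initialization that first cancels the nonlinearity and then corrects the noise.

## II. SIGMOIDAL NETWORKS AS INFORMATION CHANNELS

### A. The model

We use the propagation rule of Refs. [4,5], with the noise level held fixed:
$$\mathbf X^{(l)}=\mathbf A^{(l)}+\varepsilon^{(l)},\qquad \mathbf A^{(1)}=\mathbf W^{(1)}\mathbf X+\mathbf b^{(1)},\qquad \mathbf A^{(l+1)}=\mathbf W^{(l+1)}\psi(\mathbf X^{(l)})+\mathbf b^{(l+1)}.\tag{1}$$
All layers have width $N$, and the $\varepsilon^{(l)}\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of $\mathbf X$. A network is *admissible* if $\mathbb E|\mathbf X^{(l)}|^2\le N$ for all $l\le L$. The weights are otherwise unrestricted. We write
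$$\mathrm{SNR}=\sigma^{-2},\qquad n=\log\mathrm{SNR},\qquad \mathcal I=\mathcal I(\mathbf X;\mathbf X^{(L)}).$$
Logarithms are natural, and $\mathcal H$ denotes entropy, differential for continuous variables.

We call $\psi$ an *analytic sigmoid* if it is bounded, $\psi'>0$, and $\psi''/\psi'$ extends to a bounded analytic function on a strip around the real axis. Examples are tanh, the logistic function and arctan. We fix such a $\psi$, and all constants may depend on it.

### B. Main results

**Theorem 1.** *There are $C,\sigma_0>0$ such that for $\sigma<\sigma_0$, all $N$ and $L$, every input law and every admissible network,*
$$\frac{\mathcal I}{N}\le\frac n2-\frac12\log\min\Big\{L,\frac{n^2}{\log^3n}\Big\}+C.$$

**Theorem 2.** *For each $\gamma\in(0,1)$ there are $C_\gamma,\sigma_\gamma>0$ with the following property. Let $\sigma<\sigma_\gamma$, $N\ge N_0(\gamma,\sigma)$ and $L\le\exp(N^{1/3})$. There is an initialization, with deterministic weights of size $O_\gamma(1/\sigma)$ and random biases, such that for every $\mathbf X$ with a density on $[0,1]^N$ each realization is admissible and, on average over the biases,*
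$$\frac{\mathcal I}{N}\ge\frac{\mathcal H(\mathbf X)}N+\frac n2-\Big(\frac12+\gamma\Big)\log\min\{L,n^2\}-C_\gamma .$$

When $\mathcal H(\mathbf X)/N$ is bounded below, the two theorems give the formula in the abstract. For $n^2\le L\le\exp(N^{1/3})$ it reads
$$\frac1N\sup_{\mathbf W,\mathbf b}\mathcal I=\tfrac12\log\mathrm{SNR}-(1+o(1))\log\log\mathrm{SNR}.\tag{2}$$

## III. ON THE LIMITATION OF DYNAMIC ISOMETRY

For tanh, the dynamic isometry point of Ref. [5] has orthogonal weights, unit gain and no bias. The following bound covers every such network, random or not.

**Proposition 3.** *Let $\psi=\tanh$. If an admissible network has $\|\mathbf W^{(l)}\|_{\rm op}\le1$ and $\mathbf b^{(l)}=0$ for $l\ge2$, then*
$$\frac{\mathcal I}N\le\min\Big\{\frac12\log\Big(2+\frac{6\,\mathrm{SNR}}{L^2}\Big)+\frac12,\ \frac{\mathrm{SNR}}{2L}\Big\}.$$

*Proof.* Let $P_a$ be the output law given $\mathbf A^{(k)}=a$, and put $m=L-k+1$. We use the coupling of Ref. [15]. Run two copies from $a$ and $a'$ with the same noise. At the $j$th of the $m$ layers, move the second copy toward the first by a fraction $1/(m-j+1)$ of their distance. The layers are nonexpansive, so each move has length at most $|a-a'|/m$, and the copies meet at layer $L$. The chain rule for relative entropy gives
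$$D(P_a\|P_{a'})\le |a-a'|^2/(2m\sigma^2).$$
Taking $k=1$ and $a'=0$ proves the second bound.

Next put $q_l=\mathbb E|\mathbf X^{(l)}|^2/N$, and let $V$ be $\mathbf A^{(k)}$ plus independent $\mathcal N(0,m\sigma^2I)$ noise. Then
$$\mathcal I\le\mathcal I(\mathbf A^{(k)};V)+\mathbb E\,D(P_{\mathbf A^{(k)}}\|P_V)\le\frac N2\log\Big(1+\frac{q_k}{m\sigma^2}\Big)+\frac N2 .$$
The inequality $\tanh^2x\le x^2/(1+2x^2/3)$ and concavity give $q_{l+1}\le q_l/(1+2q_l/3)+\sigma^2$. By induction $q_l\le3/(2l)+l\sigma^2$. Take $k=\lceil L/2\rceil$, so that $m\ge k\ge L/2$. ∎

In sum, dynamic isometry loses about $\log L$ nats per neuron where about $\frac12\log L$ would suffice, and it eventually loses everything.

## IV. AN UPPER BOUND FOR ARBITRARY WEIGHTS

In this section we prove Theorem 1. To remove noise in some direction, a network must respond to that direction on a very fine scale. We show that within $n^2/\log^3n$ layers it can do so in only a few directions, and that noise accumulates in all the others.

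Put $T=\min\{L,\lfloor n^2/\log^3n\rfloor\}$. By data processing we may assume $L=T$. Let $\Delta=n/2-\mathcal I/N$. For every layer $t$,
$$\mathcal I\le\mathcal H(\mathbf X^{(t)})-\tfrac N2\log(2\pi e\sigma^2).$$
Hence $\Delta\ge0$ and $\mathcal H(\mathbf X^{(t)})\ge-N\Delta$. We must show $\Delta\ge\frac12\log T-C$, so we may assume $T\ge2$ and $\Delta\le\log n$.

### A. Few directions expand within a short window

Given vectors of slopes $\lambda^{(t)}\in\mathbb R^N$, define
$$J_1=I,\qquad J_{t+1}=\mathbf W^{(t+1)}\operatorname{diag}(\lambda^{(t)})J_t,\qquad\Gamma=\sum_{t\le T}J_t^\top J_t .$$
Split the layers into consecutive windows of length $\lfloor n/(250\log n)\rfloor$, the last one possibly shorter. For a window $w$ starting at $t_w$, let $\Gamma_w$ be the analogous sum over $w$, with the product restarted at $t_w$. Thus $\Gamma=\sum_wJ_{t_w}^\top\Gamma_wJ_{t_w}$. Let $\nu(B)$ count the eigenvalues of $B$ above $e^{n/5}$.

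The next lemma controls volume growth by algebraic degree, following an idea of Gromov [16]. Degree growth through layers also underlies the VC bounds of Ref. [17].

**Lemma 4.** *There is a function $\lambda(x)=\psi'(x)(1+O(\sigma^2))$ such that, with slopes $\lambda(\mathbf X_i^{(t)})$, every window satisfies $\mathbb E\,\nu(\Gamma_w)\le CN\log n/n$.*

*Proof. Step 1: polynomial activations.* Cut the real line into pieces $[(2j-1)n^2,(2j+1)n^2)$, $j\in\mathbb Z$. On a fixed complex neighborhood of a piece, $|\psi'|$ is at most $e^{Cn^2}$ times its minimum on the piece. Apply Bernstein's approximation theorem to $\psi'$, on an ellipse of parameter $1+c/n^2$, and integrate. This gives a polynomial $p_j$ of degree at most $n^5$ with
$$|p_j-\psi|+|p_j'-\psi'|\le\sigma^2\min\psi'$$
on the piece enlarged by $1$.

For $x$ in piece $j$, put $\tilde x=p_j^{-1}(\psi(x))$ and $\lambda(x)=p_j'(\tilde x)$. Then $|\tilde x-x|\le2\sigma^2$ and $d\tilde x/dx=\psi'(x)/\lambda(x)=1+O(\sigma^2)$. The outputs $p_j(\tilde x)=\psi(x)$ are unchanged, so large weights do not amplify the approximation error.

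*Step 2: entropy.* Number the layers of the window $1,\dots,m$. Let $\Pi$ list the piece indices of all its pre-activations. An index has absolute value at most $x^2/n^4$, and an integer variable with mean absolute value $\mu$ has entropy at most $C\sqrt\mu$. Therefore $\mathcal H(\Pi)\le CmN/n^2\le N$.

Put $Y=\tilde{\mathbf X}^{(1)}$ and $\tilde\varepsilon=(\tilde{\mathbf X}^{(t)}-\mathbf A^{(t)})_{2\le t\le m}$, and let $\varepsilon$ be the true noise of these layers. Given $\Pi$, the map $(\mathbf X^{(1)},\varepsilon)\mapsto(Y,\tilde\varepsilon)$ is injective, with log-Jacobian $O(mN\sigma^2)$. Each coordinate of $\tilde\varepsilon$ has second moment at most $(\sigma+2\sigma^2)^2$, so $\mathcal H(\tilde\varepsilon\mid\Pi)\le\mathcal H(\varepsilon)+N$. Consequently
$$\mathcal H(Y\mid\tilde\varepsilon,\Pi)\ge\mathcal H(\mathbf X^{(1)})-3N\ge-N\log n-3N.\tag{3}$$

*Step 3: volume.* Given $(\tilde\varepsilon,\Pi)$, we have $(\tilde{\mathbf X}^{(1)},\dots,\tilde{\mathbf X}^{(m)})=P(Y)$ for a polynomial map $P$ of degree at most $d=e^{n/50}$. Moreover $\Gamma_w=DP^\top DP$. By Cauchy–Binet,
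$$\sqrt{\det(I+d^{-2}\Gamma_w)}\le\sum_{|A|=|B|}d^{-|A|}\,|\det(\partial P_A/\partial y_B)|,$$
where $A\subset\{1,\dots,mN\}$ and $B\subset\{1,\dots,N\}$. The sum has at most $(e(m+1))^N$ terms.

Each minor is the Jacobian of $y\mapsto(y_{B^c},P_A(y))$. By Bézout's theorem, each point has at most $d^{|A|}$ nondegenerate preimages under this map. Applying the area formula to the density of $\mathcal N(0,mI)$ gives
$$\int\sqrt{\det(I+d^{-2}\Gamma_w(y))}\;e^{-|P(y)|^2/m}\,dy\le(e(m+1))^N(2\pi m)^{N/2}.$$
Now use Gibbs' inequality $\mathcal H(Y)+\mathbb E\log F(Y)\le\log\int F$, conditionally on $(\tilde\varepsilon,\Pi)$. With Eq. (3) and $\mathbb E|P(Y)|^2\le2mN$, it yields
$$\mathbb E\log\det(I+d^{-2}\Gamma_w)\le CN\log n.$$
Every eigenvalue counted by $\nu$ contributes at least $4n/25$ to this log-determinant. ∎

### B. Noise accumulates in the remaining directions

Partition the real line by a grid of mesh $\ell=\sqrt\sigma$. Let $S$ list the grid intervals of all $\mathbf X_i^{(t)}$ with $t<T$, and let $\rho_i^{(t)}$ be the distance from $\mathbf X_i^{(t)}$ to the grid. The function $\omega(u)=-\log\mathbb P(|\mathcal N(0,1)|\le u)$ is decreasing and integrable on $(0,\infty)$. By averaging over translations, we can therefore fix the grid so that
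$$\mathbb E\sum_{t<T,\,i}\omega\big(T\rho_i^{(t)}/2\ell\big)\le CN.\tag{4}$$

For each value of $S$, choose a trajectory with that value at which $\sum_w\nu(\Gamma_w)$ is at most its conditional mean. From now on we use the slopes of this trajectory. The matrices $J_t$ and $\Gamma_w$ are then functions of $S$, and Lemma 4 still bounds $\mathbb E\sum_w\nu(\Gamma_w)$. Each slope equals $\psi'(x)(1+O(\ell))$ throughout its grid interval. Define
$$G_t=\frac{J_t^\top J_t}{\sigma^2}+\frac{T^3}{\sigma}\Gamma,\qquad K=\sum_{t\le T}G_t^{-1},\qquad B_t=\frac{K^{1/2}J_t^\top J_tK^{1/2}}{\sigma^2}.$$
The matrix $K$ represents the noise of all layers, pulled back to the first. The term $\Gamma$ discounts the directions in which linearization fails.

**Lemma 5.** *For every $t\le T$, $\ \mathbb E\log\det(I+B_t)\le2N(\Delta+C)$.*

The proof is in Appendix A.

### C. Proof of Theorem 1

Let $M=(T^3/\sigma)K^{1/2}\Gamma K^{1/2}$. Since $G_t\succeq(T^3/\sigma)\Gamma$, we have $M\preceq TI$.

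The contribution of window $w$ to $M$ has at most $\nu(\Gamma_w)+\nu(B_{t_w})$ eigenvalues above $T^3\sigma e^{2n/5}=T^3e^{-n/10}$. Since $T^4e^{-n/10}\le1$, Weyl's inequality shows that $M$ has at most
$$k=\sum_w\big(\nu(\Gamma_w)+\nu(B_{t_w})\big)$$
eigenvalues above $1$. Lemma 5 gives $\mathbb E\nu(B_t)\le CN\log n/n$, and there are at most $Cn/\log^2n$ windows. With Lemma 4 we obtain $\mathbb Ek\le CN/\log n$, and hence
$$\mathbb E\log\det(I+M)\le N\log2+\log(1+T)\,\mathbb Ek\le CN.\tag{5}$$

Because $B_t+M=K^{1/2}G_tK^{1/2}$,
$$\det(I+B_t)\det(I+M)\ge\det(I+B_t+M)\ge\det(KG_t).$$
Concavity of $\log\det$ gives $T^{-1}\sum_t\log\det(KG_t)\ge N\log T$. Averaging Lemma 5 over $t$ and using Eq. (5), we conclude that $2N(\Delta+C)\ge N\log T-CN$. ∎

## V. MUTUAL INFORMATION MAXIMIZATION BY INITIALIZATION

In this section we prove Theorem 2. Constants, including the exponent in $\operatorname{poly}(n)$, may depend on $\gamma$. A neuron's noise is *mild* if its absolute value is at most $\sigma n^{0.6}$. This fails with probability smaller than every power of $\sigma$.

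### A. Cancelling the nonlinearity without extra neurons

Choose $\beta\in[0,\frac12]$ with $\psi''(\beta)\ne0$. For $z\in\mathbb R^2$ put
$$F(z)_i=\frac{\psi(\beta+z_i)-\psi(\beta)}{\psi'(\beta)},\qquad F_g=g^{-1}\circ F\circ g\quad(g\in GL_2(\mathbb R)).$$
One layer of two neurons implements $F_g$. Its pre-activations are $(\beta,\beta)+gz$, and $F_g(z)$ is an affine function of its outputs.

**Lemma 6.** *For every $r\ge2$, some nonempty composition $\varphi$ of maps $F_g$ satisfies $\varphi(z)=z+O(|z|^{r+1})$.*

One tanh neuron would not suffice. The Schwarzian derivative of tanh is $-2$, and it stays negative under composition.

*Proof.* The Taylor polynomials of order $r$ of maps $z+O(|z|^2)$ form a Lie group under composition. Its Lie algebra consists of the vector fields with terms of degrees $2,\dots,r$.

Let $V_g$ be the quadratic part of $F_g$, and write $z=(x,y)$. The span of the $V_g$ is invariant under $GL_2$. It contains $V_I+V_{\operatorname{diag}(1,-1)}$, a nonzero multiple of $x^2\partial_x$. It thus contains $\xi(z)^2v$ for every linear form $\xi$ and vector $v$ with $\xi(v)\ne0$, and hence all quadratic fields.

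Quadratic fields generate the Lie algebra. Indeed,
$$[y^2\partial_y,x^ay^b\partial_x]=b\,x^ay^{b+1}\partial_x,\qquad[x^2\partial_x,x^ay^b\partial_x]=(a-2)\,x^{a+1}y^b\partial_x .$$
By induction on the degree, these brackets give every monomial multiple of $\partial_x$ except $x^3\partial_x$ and $x^3y\partial_x$. Those two come from
$$[x^2\partial_y,xy\partial_x]=x^3\partial_x-2x^2y\partial_y,\qquad[xy\partial_x,x^3\partial_x]=2x^3y\partial_x.$$
The multiples of $\partial_y$ follow by symmetry.

When a family of fields generates the Lie algebra, Krener's theorem [18] provides a product $t\mapsto\prod_i\exp(t_iV_{g_i})$ that is a local diffeomorphism into the group at some $t^*$ with all $t_i^*>0$. Append the inverse of its value at $t^*$, so that $t^*$ is mapped to the identity.

Now $F_{sg}=\mathrm{id}+sV_g+O(s^2)$ in the group. Hence $(F_{(t/m)g})^m\to\exp(tV_g)$ locally uniformly in $t$ as $m\to\infty$. Make this substitution in every factor. By stability of the Brouwer degree, for large $m$ the identity is still attained at some $t$ near $t^*$. ∎

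We call a pair of neurons that iterates $\varphi$ a *cell*, and one application of $\varphi$ a *step*. Suppose $a$ and $ta^r$ are at most a small constant. On the complex polydisc of radius $8a$, each step moves points by $O(a^{r+1})$ and has derivative $I+O(a^r)$. So $\varphi^{\pm t}$ are analytic there, move points by at most $a/10$, and have derivatives within $1/10$ of $I$.

If $|z_0|_\infty\le1.5a$, $t\le\operatorname{poly}(n)$, $a\ge1/\operatorname{poly}(n)$ and the noise is mild, Taylor expansion gives
$$z_t=\varphi^t(z_0)+\zeta_t+O(\operatorname{poly}(n)\sigma^2).\tag{6}$$
Here $\zeta_t$ is linear in the noise, hence Gaussian, with covariance at most $Ct\sigma^2I$. The same expansion holds at layers inside a step, where the noiseless map is also bi-Lipschitz.

*Proof of Theorem 2 for $L\le n^2$.* Take $r\ge1/\gamma$ and $a=cL^{-1/r}$, and start cell $i$ at $a(\mathbf X_{2i-1},\mathbf X_{2i})$. For small $c$ this network is admissible. By Eq. (6), the output determines each stored coordinate with mean-square error at most $CL\sigma^2/a^2$. The Gaussian maximum-entropy bound gives
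$$\mathcal H(\mathbf X\mid\mathbf X^{(L)})\le N\log(\sigma\sqrt L/a)+CN,$$
where an unpaired coordinate is absorbed into $CN$ for $N\ge n$. This is the claim. ∎

### B. Refreshing a cell at almost linear cost

For greater depths, set
$$a=n^{-\gamma},\qquad r=\lceil4/\gamma\rceil,\qquad T_0=\lceil n^{2+\gamma}\rceil,\qquad h=\sigma n^{1+2\gamma}.$$
A *word* is a point of a grid of spacing $h$ in $[-a,a]^2$ that covers $[-a/3,a/3]^2$. Words are indexed in binary by all bit strings of a fixed length $O(n)$. Every $T_0$ steps we reset each cell to a word.

The *size* of a circuit is its number of neurons, summed over its layers. We can spare only a fraction $O(1/n)$ of the width, so a reset must have size about $n^{1+\gamma}$ per cell. We build it from five components.

**Gates.** Fix a smooth odd $f_0$, concave on $[0,\infty)$ and equal to $1$ on $[\frac14,\infty)$. One-layer networks with a smooth nonpolynomial activation are dense in $C^2$ on compact intervals [19]. They remain dense when finitely many interpolation conditions are imposed. Approximating $f_0\circ\psi^{-1}$ gives a two-layer *gate* $f$, with $O(1)$ neurons, such that
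$$|f|\le1.005,\qquad f(u)\operatorname{sgn}u\ge\min\{3|u|,0.99\},\qquad|f(u)\mp1|\le(u\mp1)^2\ \text{ for }|u\mp1|\le\tfrac12 .$$
The gate $f(1-u-u')$ computes NAND on approximate signs. Layered Boolean circuits therefore cost a constant factor.

**Decisions.** Put $m=\lceil\log^2n\rceil$. A *decision* $\operatorname{dec}(u)$ applies $m$ gates in series to $u+\theta$, where the bias $\theta$ is independent and uniform on $[-0.01,0.01]$. Suppose $|u+\theta|\ge2^{-m/2}$ and the noise is mild. The magnitude at least doubles until it is near $1$, and the error then decreases quadratically. So the result is $\operatorname{sgn}(u+\theta)$, up to a constant times the largest noise term. A weighted sum of decisions converts a binary number into an analog value.

**Registers and stages.** The two-neuron map $u\mapsto(\psi(u)-\psi(-u))/2\psi'(0)=u+O(u^3)$ carries a small value to the next layer. We call it a *register*. A *stage* with range $R\in[\sigma n,20a]$ acts on a register with $|u|\le R$ by
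$$s=\tfrac12\big[\operatorname{dec}(u/R-0.4)+\operatorname{dec}(u/R+0.4)\big],\qquad u\leftarrow u-0.6\,sR,\qquad R\leftarrow R/2 .$$
Up to noise, the digit $s$ is $0$ for $|u|\le0.38R$ and $\operatorname{sgn}u$ for $|u|\ge0.42R$. In between, it lies within $0.01$ of the interval joining these values. Under mild noise the new value is therefore at most $0.45R$ in magnitude, even if a decision does not settle. So the register always stays in range. Redundant digits are a standard remedy for imperfect comparators [20].

**Packed digits.** Keeping $n$ digits in separate gates for $n$ layers would cost too much. Following the gapped encoding of Ref. [21], we store digits $s_j\in\{0,\pm1\}$ in a register as $0.6R\sum_{j\ge0}s_j8^{-j}$, using scales between $\sigma^{0.4}$ and $\sigma^{0.9}$. Then $O(1)$ registers hold $O(n)$ digits for $\operatorname{poly}(n)$ layers.

Successive stages read these digits back, at every third stage. Indeed $|u|/R\ge0.51$ at a nonzero digit, and $|u|/R\le0.35$ at all other stages. To *unpack*, move the first half of the digits of each register to a fresh register, and repeat in parallel. Round $j$ uses $O(2^j)$ registers for $O(nm2^{-j})$ layers. The total size is $O(nm\log n)$.

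**Digitization.** Given $|y|\le10a$, run stages from $R=10a$ until $R\le\sigma n^{1+\gamma}$. Pack the digits as they appear, and then unpack them. Suppose $|y|\le\sigma^{0.4}$, all noise terms are at most $\sigma\log n$, and all decisions settle. The register then stays below $2\sigma^{0.4}$, so each of the $O(nm)$ layers adds an error $O(\sigma\log n)$. The digits give $y$ within $O(\sigma n^{1+\gamma})$.

It remains to undo the drift $\varphi^t$ to $n$ bits. Its Taylor polynomial has about $n^2$ coefficients, but all cells share it.

**Lemma 7.** *There is $B=\operatorname{poly}(n)$ with the following property. Let $\Phi$ be analytic and bounded by $1$ on the polydisc of radius $2$ in $\mathbb C^2$, and real at real points. A layered Boolean circuit of size $O(Bn^{1+\gamma/2})$ and depth $\operatorname{polylog}n$ evaluates $\Phi$ within $2^{-n}$ at any $B$ points of $[-1,1]^2$ given with $O(n)$ bits.*

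The proof is in Appendix B. After rescaling, the lemma applies to the coordinates of $\varphi^{\pm t}$ on $[-2a,2a]^2$, for $t\le2T_0$.

We *refresh* cells in batches of $B$. Count steps from the last write, and choose $t_1<t_2$ within $n\operatorname{polylog}n$ steps of the next write, leaving time for the following operations.

1. Digitize $\sigma^{0.4}z_{t_1}$. This gives $\hat z$ within $\sigma^{0.55}$ of $z_{t_1}$.
2. Compute a binary approximation $\hat z'$ of $\varphi^{t_2-t_1}(\hat z)$. At step $t_2$, convert it to an analog value and also pack its digits.
3. Digitize $z_{t_2}-\hat z'$, which is smaller than $\sigma^{0.4}$. Unpack $\hat z'$ and add it. This gives $z_{t_2}$ within $O(\sigma n^{1+\gamma})$.
4. Apply $\varphi^{-t_2}$, round to the nearest word, and write that word into the cell.

For large $n$ the size is at most $n^{1+\gamma}$ per cell. We spread the batches evenly over the $T_0$ phases of the cycle, letting the first cycle last between $T_0$ and $2T_0$ steps. For large $N$, the refresh circuits then occupy $O(Nn^{1+\gamma}/T_0)=O(N/n)$ neurons in each layer.

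A *fault* is any of the following events:

- a neuron outside the cells has noise above $\sigma\log n$;
- a decision has $|u+\theta|<2^{-m/2}$;
- between two writes, a cell has noise that is not mild, or has $|\zeta_t|>\sigma n^{1+\gamma}$.

Reveal the randomness in time order, revealing a cell's noise for a whole cycle when the cell is written. Each fault then has conditional probability smaller than every power of $1/n$. Since $\sigma n^{1+\gamma}=o(h)$, a cycle without faults returns a stored word unchanged. It also turns any initial value in $[-a/4,a/4]^2$ into a word within distance $h$.

### C. Transmission through exponentially many layers

Start the $i$th data cell at $(a/4)(\mathbf X_{2i-1},\mathbf X_{2i})$. An outer code repairs the rare faults.

**Lemma 8.** *For $N\ge N_0(\gamma,\sigma)$, one can devote $N(1-O(1/n))$ neurons per layer to data cells and the rest to refresh circuits, further cells and gates, so that the following holds. For every input in $[0,1]^N$ and every $L\le\exp(N^{1/3})$, with probability at least $1-1/n$, all but a fraction $O(1/n)$ of the data cells at layer $L$ determine their initial values within $O(h)$.*

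The proof is in Appendix C.

*Proof of Theorem 2 for $L>n^2$.* Let $p_i$ be the probability that $\mathbf X_i$ is recovered within $Ch/a$. Conditioning on this event gives
$$\mathcal H(\mathbf X_i\mid\mathbf X^{(L)},\text{biases})\le\log2+p_i\log(2Ch/a).$$
By Lemma 8, $\sum_ip_i\ge N(1-C/n)$. Since $\log(a/h)\le n$, we obtain
$$\mathcal I\ge\mathcal H(\mathbf X)+N\log(a/h)-CN=\mathcal H(\mathbf X)+N\big[\tfrac n2-(1+3\gamma)\log n-C\big].$$
Replacing $\gamma$ by $\gamma/2$ gives the stated bound.

It remains to check admissibility. Under mild noise, gate outputs are at most $1.01$ in magnitude, whatever their inputs. So written values are at most $1.5a$, inputs to digitization are at most $10a$, and registers stay in range. Cell pre-activations are then at most $\frac12+o(1)$ in magnitude, and the other $O(N/n)$ pre-activations are $O(1)$.

For each neuron, this conclusion uses the mildness of only $\operatorname{poly}(n)$ noise terms, and it holds for all biases. In every case $|\mathbf A_i^{(l)}|\le C/\sigma$, because $\psi$ is bounded. The exceptional event thus contributes $o(1)$ to the second moment, and $\mathbb E|\mathbf X^{(l)}|^2\le N(\frac14+o(1))$. ∎

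## VI. CONCLUSION

For analytic sigmoids at weak noise and bounded power, we have determined to second order how much information a deep network can transmit. For bounded inputs and sufficiently wide networks, a data-independent initialization reaches this limit. Networks can therefore be initialized as optimal channels, as Ref. [5] envisaged, although for tanh the optimum does not lie at dynamic isometry.

The construction is asymptotic, and we have not studied how it affects training. It also uses large weights. Whether weights bounded independently of the SNR can attain Eq. (2) remains open.

## APPENDIX A: PROOF OF LEMMA 5

We perturb the trajectory without changing its output, in the manner of a Cameron–Martin shift. We then compare it with a network that is cut at layer $t$.

**The perturbation.** Put $K_t=K-G_t^{-1}$ and $\mu_S=\mathcal N(0,K_t)$. For $v\in\mathbb R^N$ define
$$w_u=G_u^{-1}K_t^{-1}v\ \ (u\ne t),\qquad w_t=-v,\qquad y_u=w_1+\dots+w_u,\qquad\delta^{(u)}=J_uy_u .$$
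Then $y_T=0$, and $Q:=v^\top K_t^{-1}v=\sum_{u\ne t}w_u^\top G_uw_u$. Up to sign, each $y_u$ is a sum of some of the $w_{u'}$ with $u'\neq t$. By Cauchy–Schwarz,
$$\sum_{u\ne t}|J_uw_u|^2\le\sigma^2Q,\qquad|\delta^{(u)}|^2\le y_u^\top\Gamma y_u\le\sigma Q/T^2.\tag{A1}$$
The second inequality holds for all $v$. Under $\mu_S$, each $\delta_i^{(u)}$ therefore has standard deviation at most $\ell/T$.

Let $Z=(\mathbf X^{(1)},\dots,\mathbf X^{(T)})$, and let $\mathcal K$ be the set of $v$ with $|\delta_i^{(u)}|<\rho_i^{(u)}/2$ for all $i$ and $u<T$. Šidák's inequality [22] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Eq. (4), it gives
$$\mathbb E[-\log\mu_S(\mathcal K)]\le CN.\tag{A2}$$
Given $(\mathbf X,Z)$, draw $v$ from $\mu_S$ conditioned on $\mathcal K$. This law is symmetric. Also $\mathbb EQ\le N$, because the conditioning truncates the radius along each ray.

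Form $Z'$ by replacing each coordinate $x$ in layers $u<T$ by
$$x'=\psi^{-1}(\psi(x)+\lambda\delta),$$
where $\lambda$ and $\delta$ are its slope and its shift. Since $\lambda/\psi'=1+O(\ell)$ on the grid interval, $x'$ lies in the same interval. Moreover $dx'/dx=1+O(\ell)$ and
$$x'=x+\delta+\chi,\qquad\chi=(\lambda/\psi'(x)-1)\delta+O(\delta^2).\tag{A3}$$
Thus $Z'$ has the same $S$ and the same output as $Z$. For fixed $v$, the map $Z\mapsto Z'$ is injective, with Jacobian $\mathcal J=e^{O(TN\ell)}$.

The perturbation changes $\mathbf A^{(u)}$ by exactly $J_uy_{u-1}$, whatever the weights. So the noise that produces $Z'$ is $\varepsilon'^{(u)}=\varepsilon^{(u)}+J_uw_u+\chi^{(u)}$.

**The comparison.** Let $\mathcal N_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$, and put $\Sigma=\sigma^2I+J_tK_tJ_t^\top$. Define a reference law for $(\mathbf X,Z',v)$ as follows. Run the network, but replace layer $t$ by an independent standard Gaussian vector. Then draw $v$ from the probability density
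$$\mu_S(v)\,\mathcal N_{\sigma^2I}(\varepsilon'^{(t)}+J_tv)\big/\mathcal N_\Sigma(\varepsilon'^{(t)}),$$
where $S$ and $\varepsilon'^{(t)}$ are computed from $(\mathbf X,Z')$.

Under this law the output is independent of $\mathbf X$. By data processing, $\mathcal I$ is at most the relative entropy of the actual law with respect to the reference law. Put $\kappa^{(u)}=J_uw_u+\chi^{(u)}$ for $u\ne t$, and $\kappa^{(t)}=\chi^{(t)}$. The log-likelihood ratio is
$$\sum_u\frac{2\langle\varepsilon^{(u)},\kappa^{(u)}\rangle+|\kappa^{(u)}|^2}{2\sigma^2}-\log\mu_S(\mathcal K)-\log\mathcal J+\log\frac{\mathcal N_\Sigma(\varepsilon'^{(t)})}{\mathcal N_I(\mathbf X'^{(t)})}.$$

Since $|\chi|\le C\ell|\delta|$, Eq. (A1) gives $\sum_u|\kappa^{(u)}|^2\le C\sigma^2Q$. In the inner products, the part linear in $v$ has mean zero by symmetry. By Eq. (A3) and $\delta^2\le\sigma$, the remainder is at most
$$\frac C{\sigma^2}\sum|\varepsilon|\delta^2\le\frac C{\sigma^2}\sum\Big(\frac{\varepsilon^2}T+T\sigma\delta^2\Big),$$
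with sums over all coordinates. Its mean is at most $CN$, by Eq. (A1). The last term of the log-likelihood ratio is at most $\frac12|\mathbf X'^{(t)}|^2-\frac12\log\det\Sigma$. Together with Eq. (A2), this gives
$$\mathcal I\le\frac{Nn}2-\frac12\mathbb E\log\det(I+\sigma^{-2}J_tK_tJ_t^\top)+CN.$$
Finally $\sigma^{-2}J_tG_t^{-1}J_t^\top\preceq I$, so replacing $K_t$ by $K$ changes the log-determinant by at most $N\log2$. ∎

## APPENDIX B: PROOF OF LEMMA 7

We adapt the method of Kedlaya and Umans [23]; see Ref. [24] for a numerical version. We use two classical facts. Multiplication of $b$-bit integers has circuits of size $b\operatorname{polylog}b$ and depth $\operatorname{polylog}b$ [25]. Sorting $B$ items takes $O(B\log^2B)$ comparators in depth $O(\log^2B)$ [26].

The Taylor coefficients of $\Phi$ satisfy $|c_{ij}|\le2^{-i-j}$, so we may discard exponents of $2n$ or more. Fix an integer $q>2/\gamma$ and put $d=\lceil(2n)^{1/q}\rceil$. Writing exponents in base $d$ expresses the truncated series as a polynomial, of degree less than $d$ in each variable, in the $2q$ quantities $x^{d^j},y^{d^j}$ with $j<q$.

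Compute these quantities to $3n$ bits, using $O(\log n)$ multiplications, and round the coefficients likewise. The total error is below $2^{-n}$ for large $n$. After scaling, we must evaluate a fixed integer polynomial whose value has $O(dn)$ bits.

That value is determined by its residues modulo the primes $p\le Cdn$. Reduction of the inputs and Chinese remaindering both run along a balanced product tree of these primes. They use only additions, comparisons and multiplications by fixed constants. Their size is $dn\operatorname{polylog}n$ per point.

Modulo each $p$, the polynomial is a fixed table with at most $B:=\lceil Cdn\rceil^{2q}$ entries. To answer $B$ queries, sort them together with the table entries, copy each entry's value to the queries that follow it by a prefix scan, and sort back. This has size $B\operatorname{polylog}n$ per prime.

The total size is $Bdn\operatorname{polylog}n$ and the depth is $\operatorname{polylog}n$. Making the circuit layered multiplies its size by at most its depth. ∎

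## APPENDIX C: PROOF OF LEMMA 8

We combine Taylor's memory [13] with expander decoding [27] and a cascade of check levels as in Ref. [28].

**Levels.** Put $D=\lceil n\rceil$, and let $k$ be the largest integer with $D^k\le\sqrt N$. Level $0$ consists of $M_0$ data cells, where $M_0$ is a multiple of $41D^k$ and $2M_0=N(1-O(1/n))$. Level $j\le k$ stores $M_j=M_0D^{-j}$ words.

Levels below $k$ use refreshed cells. In level $k$, each bit is held by $\lceil N^{0.4}\rceil$ gates, each fed by their average output. This takes $o(N)$ neurons. Such a bit is lost only if a fixed fraction of its gates has noise above a fixed constant. That has probability $e^{-cN^{0.4}}$ per layer, so we exclude this event and count no faults in these gates.

**Checks.** For $j<k$, take 41 independent uniform partitions of level $j$ into groups of size $41D$. Assign to each group one word of level $j+1$, called its *check*. The probability that some set of $u\le M_j/2$ cells meets fewer than $39u$ groups is at most
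$$\binom{M_j}u2^{41u}(82Du/M_j)^{2u}.$$
This is at most $4^{-u}$ for $u\le2\alpha M_j$, where $\alpha=cD^{-2}$. Fix partitions for which no such set exists. Then, if $|A|\le2\alpha M_j$, at most $4|A|$ of the incidences between $A$ and the groups involve groups that contain two or more members of $A$.

**Schedule.** Time is divided into epochs. In epoch $0$, the data cells receive their first refresh. In epoch $j$, for $1\le j\le k$, each word of level $j$ is set to the bitwise XOR of its group.

From epoch $j+2$ on, each cell of level $j<k$ is repaired once per epoch. Each of its 41 groups proposes the XOR of the check and the other members. The cell is overwritten by the bitwise majority of the proposals.

Each such task copies the words it needs from routine refreshes or from level $k$, and passes their bits through decisions. It then computes its result and substitutes it at the target's next write. A task takes $\operatorname{poly}(n)$ neurons for $\operatorname{poly}(n)$ layers. With a workspace of $N/n$ neurons, an epoch lasts $\operatorname{poly}(n)$ layers.

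**Faults.** A word is *spoiled* in an epoch if a fault occurs in one of its cycles, batch refreshes or tasks that overlap the epoch. Level $j$ has $\operatorname{poly}(n)M_j$ possible faults per epoch, and each spoils at most $B$ words. By binomial domination, at most $n^{-3}M_j$ words are spoiled, except with probability $\exp(-M_j/\operatorname{poly}(n))$. Since $M_j\ge\sqrt N/3$, for large $N$ these bounds hold at all levels up to depth $\exp(N^{1/3})$, and level $k$ loses no bit, with probability at least $1-1/n$. We assume this from now on.

The *reference* of a word in level $j$ is the value written to it in epoch $j$. It is chosen arbitrarily if the word was spoiled then. A word is *good* if its latest initialization or repair wrote the reference and it has not been spoiled in that epoch or since. Otherwise it is *bad*.

Before its repairs begin, level $j$ has at most $2n^{-3}M_j$ bad words. Hence all but $Cn^{-3}M_j$ of its checks have references equal to the XOR of their group's references. Call the others *inconsistent*.

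**Stability.** We claim that level $j$ has at most $\alpha M_j$ bad words at the start of each epoch, and that at most $2\alpha M_j$ are bad at some time during it. This is clear for level $k$ and for levels not yet under repair. For the others we use induction on the epoch, and downward induction on $j$.

Let $E$ be the set of cells that are bad at the start of the epoch or are spoiled in it. Suppose that $u=\lceil\alpha M_j/2\rceil$ unspoiled cells are repaired wrongly. Let $U$ be the first $u$ of them, and put $A=E\cup U$. Then $|A|\le3u+n^{-3}M_j\le2\alpha M_j$.

Each cell of $U$ received at least 21 wrong proposals. A group that proposes wrongly contains another member of $A$, or has a bad or inconsistent check. Counting incidences gives
$$21u\le4|A|+2\alpha M_{j+1}+Cn^{-3}M_j\le12u+4u/D+Cn^{-3}M_j .$$
This is impossible for large $n$, because $n^{-3}=o(\alpha)$. So fewer than $u$ unspoiled cells are repaired wrongly. Only these and the spoiled cells are bad at the end of the epoch, which proves the claim.

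By Eq. (6), a good data cell determines its reference within $O(h)$ at every layer. Unless the cell was spoiled in epoch $0$, that reference is within $h$ of its initial value. Before the first refresh, Eq. (6) applies directly. ∎
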